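# A square-root law for the overestimation of the Krawczyk method with LU factorization on positive definite matrices

Claude

*Autonomous unpublished manuscript*

## Introduction

The Krawczyk method encloses zeros of nonlinear systems, and it accelerates verified global optimization. Each step needs the inverse of a point matrix $A$, which is too expensive for large sparse systems. Ibraev [9, Sections 3.7–3.9] therefore uses a factorization $A=LU$ and interval forward and backward substitution. He observes that the method then applies to fewer functions, but does not determine by how much. In his largest example he renumbers the unknowns by the reverse Cuthill–McKee ordering to reduce the fill.

The ordering also changes the overestimation. This leads to our question: **how much must the modified method lose if the unknowns are ordered as well as possible?**

We measure the loss by a number $\omega$. It is the largest factor by which the spectral radius in the convergence condition grows, taken over all symmetric radii of the Jacobian. The usual expectation is that $\omega$ is exponential in the dimension $n$. For symmetric positive definite matrices, such as Hessians near a nondegenerate minimizer, this can be avoided unless the matrix is exponentially ill-conditioned. With $\kappa$ the spectral condition number we prove
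$$\sup_{\kappa(A)\le\kappa}\ \min_{\text{orderings}}\ \omega=\exp\Theta\big(\sqrt{n\ln\kappa}\big)\qquad\text{for large } n \text{ and } 2\le\kappa\le\exp(n/\ln^3n).$$
Diagonal pivoting attains the upper bound. In this formula an ordering permutes rows and columns in the same way. All results are for exact interval arithmetic.

Chapter 1 gives the definitions and discusses earlier work.

Chapter 2 proves the square-root law. It also shows that the law governs the interval radius which the interval Gaussian algorithm tolerates on positive definite matrices.

Chapter 3 shows that the law fails without definiteness. For a random orthogonal matrix, with probability tending to one, every choice of row and column pivots loses $\exp(n^{1-o(1)})$.

Chapter 4 treats positive definite matrices of half-bandwidth $w$. We give an ordering which costs $O(nw^2)$ operations and whose loss is bounded independently of $n$. For fixed $\kappa\ge2$ its loss is $\exp O(\sqrt w\ln(2w))$, and the exponent is optimal up to the logarithm. By contrast, the reverse Cuthill–McKee ordering can lose $1.45^n$ when $w=2$ and $\kappa\le81$.

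## 1 Background

### 1.1 Terms and Notations

Absolute values and inequalities between matrices are taken entrywise. We write $\rho$ for the spectral radius, $\|\cdot\|$ for the spectral norm and $\mathbf 1$ for the vector of ones. The comparison matrix $\langle L\rangle$ has diagonal entries $|l_{ii}|$ and off-diagonal entries $-|l_{ik}|$. "Positive definite" includes real and symmetric.

For $A=LU$ with $L$ unit lower triangular we put
$$W=\langle U\rangle^{-1}\langle L\rangle^{-1},\qquad z=\langle L\rangle^{-1}\mathbf 1,\qquad\text{so that}\qquad z_i=1+\sum_{k<i}|l_{ik}|z_k .$$

Let $[x]$ have midpoint $\check x$ and radius $r$, and let the enclosure $F'([x])$ of the Jacobian have midpoint $A$ and radius $R$. The Krawczyk operator and its modification are
$$K=\check x-A^{-1}f(\check x)+(I-A^{-1}F'([x]))([x]-\check x),$$
$$MK=\check x-U\backslash\big\{L\backslash\{f(\check x)-(A-F'([x]))([x]-\check x)\}\big\},$$
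where $\backslash$ denotes interval substitution. Their radii are $|A^{-1}|Rr$ and $WRr$.

So $K$ can lie in the interior of $[x]$ only if $\rho(|A^{-1}|R)<1$, and $MK$ only if $\rho(WR)<1$. Up to constant factors these are the hypotheses of Theorems 6 and 10 in [9].

**Definition 1.** The *loss* of a positive definite matrix $A$ in a given ordering is
$$\omega=\sup\left\{\frac{\rho(WR)}{\rho(|A^{-1}|R)}\ :\ R=R^T\ge0,\ R\ne0\right\}.$$

We also use the condition measure
$$\nu=\max_i a_{ii}(A^{-1})_{ii},\qquad 1\le\nu\le\kappa(A).$$
Neither $\omega$ nor $\nu$ changes under a symmetric positive diagonal scaling of $A$. For M-matrices $W=A^{-1}$, so there is no loss. The examples in [9] are of this type up to sign.

### 1.2 Preliminaries

For positive definite $A$ we write $A=LDL^T$ with pivots $d_1,\dots,d_n$. Let $S^{(k)}$ be the Schur complement before step $k$. Its spectrum lies between the extreme eigenvalues of $A$, and
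$$1/(A^{-1})_{ii}\le s^{(k)}_{ii}\le a_{ii}.$$
Moreover $W=\langle L\rangle^{-T}D^{-1}\langle L\rangle^{-1}$, and hence $\mathbf 1^TW\mathbf 1=\sum_k z_k^2/d_k$.

**Lemma 1.** *Let $A$ be positive definite.*

*a) If $(A^{-1})_{ii}\ge1$ for all $i$, then $\omega\le\|W\|\le\mathbf 1^TW\mathbf 1$. This applies in particular if $A$ has unit diagonal.*

*b) If $A$ has unit diagonal, then $\omega\ge\max_iz_i^2/(n^2\nu)$.*

*Proof.* a) From $|A^{-1}|\ge I$ we get $\rho(|A^{-1}|R)\ge\rho(R)=\|R\|$, while $\rho(WR)\le\|W\|\|R\|$. The matrix $W$ is symmetric and nonnegative, so its norm is at most its largest row sum.

b) Take $R=\mathbf 1\mathbf 1^T$. We have $d_k\le1$, and the entries of $A^{-1}$ have modulus at most $\nu$. □

**Lemma 2.** *Let $Y$ be normal with arbitrary mean and standard deviation at least $\tau>0$. With $\mu=\sqrt{2/\pi}$ and $\lambda\ge0$,*
$$\mathbb E\,e^{-\lambda|Y|}\le e^{-\lambda\mu\tau+\lambda^2\tau^2/2},\qquad \mathbb E\,|Y|^{-1/2}\le2\tau^{-1/2}.$$

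*Proof.* For standard normal $g$, the variable $|Y|$ stochastically dominates $\tau|g|$. Now use $e^{-x}\le1-x+x^2/2$ for $x\ge0$, together with $\mathbb E|g|=\mu$ and $\mathbb E|g|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<2$. □

We use two published facts on an $N\times n$ matrix with independent standard normal entries, $N\ge n$.

- **Bartlett decomposition** [12]. Its triangular QR factor $V$ has independent entries, with $v_{kk}^2\sim\chi^2_{N-k+1}$ and standard normal entries above the diagonal.
- **Singular values** [2, Theorem II.13]. They all lie within $2\sqrt n$ of $\sqrt N$, with probability at least $1-2e^{-n/2}$.

### 1.3 Existing Approaches

**Interval elimination.** The algorithm is feasible for H-matrices, and it also works under perturbation conditions involving $\langle L\rangle\langle U\rangle$; see Neumaier [13, Section 4.5]. Positive definiteness alone does not guarantee feasibility [1]. Rump [15] demonstrates the exponential overestimation of interval substitution and elimination. Johansson [10] reports that LU factorization in ball arithmetic generically loses a number of digits proportional to $n$, even for well-conditioned matrices. The usual remedy is preconditioning with an approximate inverse, which gives up sparsity.

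**Pivoted triangular factors.** Diagonal pivoting gives $|l_{ik}|\le1$ and hence $z_i\le2^{i-1}$. This estimate goes back to Faddeev, Kublanovskaya and Faddeeva [4], and Kahan's matrices [11] approach it; see Higham's survey [8]. Theorem 1 replaces it by the sharp bound for a given pivot ratio.

**Random matrices.** Viswanath and Trefethen [18] determine the exponential growth of inverses of triangular matrices with independent entries. Urschel [17] bounds the floating-point growth factor of Gaussian matrices. We know of no earlier lower bound on $W$ that holds for all orderings at once. The triangularization of products of Gaussian matrices in Section 2.2 is taken from the study of Lyapunov exponents [14].

**Band matrices.** Schwandt [16] studies interval cyclic reduction for tridiagonal systems. Gambill and Skeel [5] reduce the wrapping effect to a polynomial factor by a binary-tree evaluation. Chapter 4 combines this idea with Theorem 1, and with the decay arguments of Heller [7] and of Demko, Moss and Smith [3].

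## 2 Positive Definite Matrices

### 2.1 Diagonal Pivoting

Diagonal pivoting eliminates, in each step, an unknown with the largest diagonal entry in the current Schur complement.

**Theorem 1.** *Let $A$ be positive definite of order $n\ge2$ and ordered by diagonal pivoting. Put $\theta=\big(1-(d_n/d_1)^{1/(n-1)}\big)^{1/2}$. Then*
$$\max_iz_i\le(1+\theta)^{n-1}\le\exp\sqrt{n\ln(d_1/d_n)}.$$
*For every $n$ and every value of $d_1/d_n$, the first bound is attained.*

*Proof.* The pivots do not increase. For $j<i$, the pivot rule gives $s^{(j)}_{ii}\le d_j$, that is,
$$\sum_{k=j}^{i-1}l_{ik}^2d_k\le d_j-d_i=\sum_{k=j}^{i-1}\delta_kd_k,\qquad\delta_k=1-\frac{d_{k+1}}{d_k}.\tag{2.1}$$
If $\theta=0$, this forces $L=I$. Otherwise define
$$y_1=1,\qquad y_{k+1}=y_k\Big(1+\frac\theta2+\frac{\delta_k}{2\theta}\Big).$$
The sequence $y_k/d_k$ is positive and increasing. Summation by parts in (2.1) therefore gives $\sum_{k<i}l_{ik}^2y_k\le\sum_{k<i}\delta_ky_k$. Since $|l|\le\theta/2+l^2/(2\theta)$, we obtain
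$$1+\sum_{k<i}|l_{ik}|y_k\le1+\sum_{k<i}(y_{k+1}-y_k)=y_i .$$
By induction $z_i\le y_i\le y_n$.

The numbers $1-\delta_k$ have geometric mean $1-\theta^2$, so the arithmetic mean of the $\delta_k$ is at most $\theta^2$. A second use of the inequality of the means gives $y_n\le(1+\theta)^{n-1}$. The second bound follows from $\theta^2\le\ln(d_1/d_n)/(n-1)$.

For equality take Kahan's matrix: $l_{ik}=-\theta$ for $i>k$, and $d_k=(1-\theta^2)^{k-1}$. Then (2.1) holds with equality, so the natural order is a pivoting order, and $z_n=(1+\theta)^{n-1}$. □

**Corollary 1.** *Let $A$ be positive definite.*

*a) If $A$ is scaled to unit diagonal and then ordered by diagonal pivoting, then*
$$\omega\le\mathbf 1^TW\mathbf 1\le n\nu\exp\big(2\sqrt{n\ln\nu}\big).$$

*b) If instead $A$ is scaled so that $A^{-1}$ has unit diagonal, then diagonal pivoting gives*
$$\omega\le n\exp\big(2\sqrt{n\ln\nu}\big).$$

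*Proof.* The pivots lie in $[1/\nu,1]$ in case a) and in $[1,\nu]$ in case b). Apply Theorem 1 and Lemma 1a). □

One ordering thus serves for all radii $R$. In case a) it is found during the factorization.

### 2.2 A Lower Bound for All Orderings

**Theorem 2.** *For each $0<\gamma<\sqrt{2/\pi}$ there are $C$ and $n_0$ with the following property. Let $n\ge n_0$ and*
$$\frac{\ln^3n}{n}\le T\le\frac{n}{\ln^3n}.$$
*Then there is a positive definite matrix $A$ of order $n$ with unit diagonal, $\ln\nu\le T$ and $\ln\kappa(A)\le C(T+\sqrt T)$, such that in every ordering*
$$\max_iz_i\ge\exp\big(\gamma\sqrt{nT}\big),\qquad\omega\ge\exp\big(2\gamma\sqrt{nT}\big).$$

*Proof.* In the given range, $T$ and $\ln n$ are $o(\sqrt{nT})$, uniformly. By Lemma 1b) it suffices to prove the bound on $z$, with a slightly larger $\gamma$.

Fix $0<\varepsilon\le1/100$ and put
$$m=\Big\lceil\frac T\varepsilon\Big\rceil,\quad N=\Big\lceil\frac{mn}{(1-4\varepsilon)T}\Big\rceil,\quad\sigma=\sqrt{\frac mN},\quad\eta=\varepsilon\min(1,T).$$
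Then
$$\frac nN\le\frac Tm\le\varepsilon,\qquad n\sigma^2=(1-o(1))(1-4\varepsilon)T,\qquad\frac1\sigma\ge\frac\eta\sigma\ge\varepsilon\ln^{3/2}n .$$

*Step 1: the matrix.* Take independent standard Gaussian matrices $X_1$ of size $N\times n$ and $X_2,\dots,X_m$ of size $N\times N$. Put $X=X_m\cdots X_1$ and $B=X^TX$. Let $A$ be $B$ scaled to unit diagonal. The distribution of $B$ is invariant under renumbering.

Factor $X_1=Q_1V_1$ and $X_jQ_{j-1}=Q_jV_j$. Each $X_jQ_{j-1}$ is a standard Gaussian $N\times n$ matrix, independent of $X_1,\dots,X_{j-1}$. So the $V_j$ are independent Bartlett factors. With $V=V_m\cdots V_1$ we have $B=V^TV$. The factors of $B$ are therefore $l_{ik}=v_{ki}/v_{kk}$ and $d_k=v_{kk}^2$.

Put $f_k=N-k+1$ and
$$\xi_k(j)=\sum_{h\le j}\ln\big((V_h)_{kk}^2/f_k\big).$$
Call $k$ *regular* if $|\xi_k(j)|\le\eta$ for all $j\le m$.

Let $s=\lceil1/\sigma\rceil$. For large $n$ and $f\ge N/2$ we have $s\le f/4$. The moments
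$$\mathbb E(\chi^2_f/f)^s=\prod_{a=0}^{s-1}(1+2a/f),\qquad\mathbb E(\chi_f^2/f)^{-s}=\prod_{a=1}^{s}(1-2a/f)^{-1}$$
then lie in $[1,e^{4s^2/f}]$. Hence $e^{\pm s\xi_k(j)}$ are submartingales in $j$, with final expectation at most $e^{8s^2\sigma^2}\le e^{32}$. By Doob's inequality, $k$ is irregular with probability at most
$$p_1=2e^{32}e^{-\eta/\sigma}.$$

*Step 2: conditioning.* We have
$$b_{11}=d_1=N^me^{\xi_1(m)},\qquad 1/(B^{-1})_{nn}=d_n=f_n^me^{\xi_n(m)}.$$
By invariance under renumbering, the following holds for all $i$ with probability at least $1-2np_1\to1$:
$$e^{-\eta}\le b_{ii}/N^m\le e^\eta,\qquad(B^{-1})_{ii}\le e^\eta f_n^{-m}.\tag{2.2}$$
In that case
$$\ln\nu\le m\ln\frac N{f_n}+2\eta\le\frac{1-4\varepsilon}{1-\varepsilon}T+2\varepsilon T\le T.\tag{2.3}$$

For large $n$ we have $m\le n$. So with probability tending to one, every $V_j$ has condition number at most $(1+2x)/(1-2x)\le e^{5x}$, where $x=\sqrt{n/N}\le1/10$. This gives
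$$\ln\kappa(A)\le10mx+2\eta\le10\sqrt{mT}+2\eta\le C(T+\sqrt T).$$

*Step 3: the multipliers.* We reveal the random entries in stages $i=1,\dots,n$. In stage $i$ we first reveal $(V_j)_{ii}$ for all $j$. Then, for $k=i-1,\dots,1$ in turn, we reveal $(V_j)_{ki}$ for all $j$.

Expanding the product gives
$$v_{ki}=\sum_{j=1}^m\Big(\prod_{h>j}(V_h)_{kk}\Big)(V_j)_{ki}\Big(\prod_{h<j}(V_h)_{ii}\Big)+\text{terms revealed earlier}.$$
Given the past, $l_{ik}$ is therefore normal with variance
$$\sum_{j=1}^m\frac1{f_k}\Big(\frac{f_i}{f_k}\Big)^{j-1}e^{\xi_i(j-1)-\xi_k(j)} .$$
Put $\tilde l_{ik}=(f_k/f_i)^{m/2}l_{ik}$. If $i$ and $k$ are regular, then $\tilde l_{ik}$ has conditional standard deviation at least $\tau=\sigma e^{-\eta}$.

Let $\tilde z=\langle\tilde L\rangle^{-1}\mathbf 1$. The matrix $\tilde L$ and the lower factor of $A$ are both diagonally similar to $L$. By (2.2) and (2.3), the vector $z$ of $A$ satisfies
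$$z\ge e^{-T/2-\eta}\,\tilde z.\tag{2.4}$$

*Step 4: growth.* Put $q=1+(\mu-\varepsilon)\tau$. We accept or reject the indices in increasing order. Suppose that $i_0,\dots,i_{r-1}$ have been accepted before stage $i$. We accept $i$ as $i_r$ if it is regular and
$$\sum_{h<r}q^h|\tilde l_{i,i_h}|\ge q^r-2.\tag{2.5}$$
By induction $\tilde z_{i_r}\ge q^r/2$.

Condition (2.5) holds trivially if $q^r\le2$. Otherwise put $H=\sum_{h<r}q^h$ and $H_2=\sum_{h<r}q^{2h}$. Then
$$\frac{H^2}{H_2}\ge\frac H{q^r}\ge\frac1{2(q-1)}\ge\frac1{2\sigma}.$$
If (2.5) fails, its left side is less than $(q-1)H=(\mu-\varepsilon)\tau H$.

For regular $i$, apply Lemma 2 successively to the terms of this sum, and then Markov's inequality with $\lambda=\varepsilon H/(\tau H_2)$. The conditional probability of failure is at most
$$\exp\big(-\lambda\varepsilon\tau H+\lambda^2\tau^2H_2/2\big)=\exp\Big(-\frac{\varepsilon^2H^2}{2H_2}\Big)\le e^{-\varepsilon^2/(4\sigma)}.$$
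Whatever happened earlier, $i$ is thus rejected with probability at most
$$p=p_1+e^{-\varepsilon^2/(4\sigma)}\le\exp(-c\ln^{3/2}n),$$
where $c>0$ depends only on $\varepsilon$.

The probability of $\varepsilon n$ or more rejections is at most $2^np^{\varepsilon n}=o(1/n!)$. So with probability tending to one, every ordering has fewer than $\varepsilon n$ rejections. Then $\max_i\tilde z_i\ge q^{(1-\varepsilon)n-1}/2$ in every ordering, and (2.4) gives
$$\ln\max_iz_i\ge\big((1-\varepsilon)(\mu-\varepsilon)e^{-\varepsilon}\sqrt{1-4\varepsilon}-o(1)\big)\sqrt{nT}.$$
For small $\varepsilon$ this proves the theorem. □

For $2\le\kappa\le\exp(n/\ln^3n)$, take $T=c\ln\kappa$ with a small absolute constant $c$. Then $\kappa(A)\le\kappa$. Together with Corollary 1b), this proves the square-root law stated in the Introduction.

### 2.3 The Constant in the Exponent

In the range of Theorem 2, the optimal coefficient of $\sqrt{nT}$ in $\ln\omega$ lies asymptotically between $2\sqrt{2/\pi}\approx1.596$ and $2$. We do not determine it for every $T$. We can show that no smaller constant is possible in Corollary 1, whatever ordering is used.

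**Theorem 3.** *Let $n$ run through the powers of two. Let $Z$ be the symmetric Sylvester–Hadamard matrix with its diagonal set to zero, and put $A=I+n^{-3/4}Z$. For large $n$ this matrix is positive definite, $\sqrt{n\ln\nu}\sim n^{1/4}$, and uniformly over all orderings*
$$\omega\ge\exp\big((2-o(1))\sqrt{n\ln\nu}\big).$$

*Proof.* Put $t=n^{-3/4}$. Since $\|Z\|\le\sqrt n+1$, we have $\|A-I\|\to0$. The identity $A^{-1}=I-tZ+t^2ZA^{-1}Z$ gives $\ln\nu\sim t^2n=n^{-1/2}$. Every Schur complement differs from the corresponding submatrix of $A$ by a matrix of norm at most $\eta=O(t^2n)$.

Fix an ordering and cut it into consecutive blocks of size $b=\lfloor n^{2/3}\rfloor$. Then $tb\to0$ and $\eta\sqrt b=o(tb)$.

Let $J$ be a block, let $S$ be the Schur complement at its start, and let $i$ come after $J$. For $k\in J$ we have
$$s_{ki}=\sum_{j\in J,\ j\le k}l_{ij}\,s^{(j)}_{kj}.$$
Taking absolute values and summing over $k\in J$ gives
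$$tb-\eta\sqrt b\le(1+tb+\eta\sqrt b)\sum_{j\in J}|l_{ij}|.$$
Hence $\sum_{j\in J}|l_{ij}|\ge u$, where $u=(1-o(1))tb$ does not depend on the ordering.

By induction, $z_i\ge(1+u)^{p-1}$ throughout the $p$-th block. So $\ln\max_iz_i\ge(1-o(1))tn$, and Lemma 1b) applies. □

### 2.4 The Interval Gaussian Algorithm

We now let the elimination itself run in interval arithmetic:
$$[s]^{(k+1)}_{ij}=[s]^{(k)}_{ij}-\big([s]^{(k)}_{ik}/[s]^{(k)}_{kk}\big)[s]^{(k)}_{kj}.\tag{2.6}$$
It is *feasible* if no pivot contains zero. Part a) below is a criterion of Neumaier's type [13, Section 4.5], which we prove for completeness.

**Theorem 4.** *Let $A$ be positive definite with unit diagonal. Let $\delta>0$ and $[a]_{ij}=a_{ij}+[-\delta,\delta]$.*

*a) If $\delta\,\mathbf 1^TW\mathbf 1<1$, the algorithm is feasible for $[A]$.*

*b) If $\delta\max_iz_i\ge1$, it is not feasible.*

*Proof.* Formula (2.6) contains four different entries, each once. It therefore gives the exact range of the real formula.

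a) For $i\ge k$ put $z_i^{(k)}=1+\sum_{j<k}|l_{ij}|z_j$, and let
$$1/\eta_k=1/\delta-\sum_{j<k}z_j^2/d_j .$$
We show by induction that $|[S]^{(k)}-S^{(k)}|\le\eta_kz^{(k)}(z^{(k)})^T$. The hypothesis gives $\eta_kz_k^2<d_k$, so this estimate makes the $k$-th pivot positive.

Let $|E|\le\eta_kz^{(k)}(z^{(k)})^T$. Let $M$ be the elimination matrix with $MS^{(k)}M^T=\operatorname{diag}(d_k,S^{(k+1)})$. Then $\tilde E=MEM^T$ satisfies $|\tilde E|\le\eta_kyy^T$, where $y=(z_k,z^{(k+1)})$.

Congruence by $M$ does not change the Schur complement. So one elimination step on $S^{(k)}+E$ gives
$$S^{(k+1)}+\tilde E_{22}-\tilde E_{21}\tilde E_{12}/(d_k+\tilde E_{11}).$$
The error is at most $z^{(k+1)}(z^{(k+1)})^T$ times
$$\eta_k+\frac{\eta_k^2z_k^2}{d_k-\eta_kz_k^2}=\eta_{k+1}.$$

b) Suppose that the algorithm is feasible. All intervals contain the corresponding quantities for $A$. Hence the pivots are positive, and $[s]^{(k)}_{jk}/[s]^{(k)}_{kk}$ contains $l_{jk}$. For $j\le i$ the widths therefore satisfy
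$$\operatorname{wid}[s]^{(j)}_{ji}\ge2\delta+\sum_{k<j}|l_{jk}|\operatorname{wid}[s]^{(k)}_{ki}.$$
By induction on $j$, the $i$-th pivot has width at least $2\delta z_i$.

The interval matrices remain symmetric. Each term subtracted from a diagonal entry thus has the form $[u][u]/[c]$ with $[c]>0$, and such a term has nonnegative midpoint. So each pivot has midpoint at most $1$. Being positive, it has width less than $2$. Hence $\delta z_i<1$. □

If the ordering comes from diagonal pivoting on the midpoint $A$, the algorithm is therefore feasible whenever
$$\delta<(n\nu)^{-1}\exp\big(-2\sqrt{n\ln\nu}\big).$$
For the matrices of Theorem 2 it breaks down in every ordering at $\delta=\exp(-\gamma\sqrt{nT})$. For a fixed bound $\kappa\ge2$ on the condition number, the best ordering thus needs $\Theta(\sqrt n)$ correct digits in the data in the worst case.

## 3 Orthogonal Matrices

Without definiteness, even independent row and column permutations do not give a square-root law.

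**Theorem 5.** *Let $Q$ be a Haar distributed orthogonal matrix of order $n$. With probability tending to one, for all permutation matrices $P,P'$ the matrix $PQP'$ has an LU factorization, and*
$$\mathbf 1^TW\mathbf 1\ge\exp\Big(\frac{n(\ln\ln n)^2}{200\ln n}\Big).$$

Since $\mathbf 1^T|Q^{-1}|\mathbf 1\le n^{3/2}$, the ratio in Definition 1 is $\exp(n^{1-o(1)})$ or larger for $R=\mathbf 1\mathbf 1^T$, under every pivoting strategy.

*Proof.* Almost surely all minors are nonzero, and each $PQP'$ is again Haar distributed. Write $Q=XV^{-1}$, with $X$ standard Gaussian and $V$ its triangular QR factor. Then $Q$ and $X$ have the same factor $L$.

Put $b=\lceil48\ln n/\ln\ln n\rceil$ and $m=\lfloor n/b\rfloor$. Divide the last $mb$ indices into consecutive blocks $J_1,\dots,J_m$ of size $b$. Let $G_p$ be the geometric mean of the $|l_{ik}|$ with $i\in J_{p+1}$ and $k\in J_p$.

*Step 1: independence.* Let $J=J_p\cup J_{p+1}$, and condition on the rows of $X$ before $J$. After these rows are eliminated, the $J\times J$ block of the Schur complement is $X_JZ$. Here $X_J$ consists of the rows in $J$, and $Z$ is an $n\times2b$ matrix of full rank determined by the earlier rows.

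Factor $Z=Z'V'$, with $Z'$ having orthonormal columns and $V'$ upper triangular. Then $L_{JJ}$ is the lower factor of $Y=X_JZ'$. This is a standard Gaussian matrix of order $2b$, independent of the earlier rows. Since $G_p$ depends only on the rows up to $J_{p+1}$, the $G_p$ with $p$ of one parity are independent.

*Step 2: a negative moment.* Factor $Y$, and let $k\le b<i$. Given the first $b$ rows and $y_{i1},\dots,y_{i,k-1}$, the multiplier $l_{ik}$ is normal with standard deviation $1/|u_{kk}|$. Let $Y_b$ be the leading block of order $b$. Lemma 2 and Hadamard's inequality give
$$\mathbb E\,G_p^{-b^2/2}\le2^{b^2}\,\mathbb E|\det Y_b|^{b/2}\le2^{b^2}\big(\mathbb E\,\chi_b^{b/2}\big)^b\le(3b^{1/4})^{b^2}.$$
The last step uses $\mathbb E\chi_b^{2b}\le(3b)^b$.

The Cauchy–Schwarz inequality, applied to the two parities, gives
$$\mathbb E\prod_{p<m}G_p^{-b^2/4}\le(3b^{1/4})^{b^2(m-1)/2}.$$
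By Markov's inequality,
$$\Pr\Big(\prod_{p<m}G_p\le b^{-3(m-1)/4}\Big)\le(9b^{-1/4})^{b^2(m-1)/4}=n^{-(3+o(1))n}.$$
This is $o((n!)^{-2})$. So with probability tending to one the opposite inequality holds for all $P,P'$.

Now sum over the $b^m$ chains $i_1\in J_1,\dots,i_m\in J_m$. The inequality of the means gives
$$\sum_{i\in J_m}z_i\ge\sum_{i_1,\dots,i_m}\ \prod_{p<m}|l_{i_{p+1}i_p}|\ge b^m\prod_{p<m}G_p\ge b^{m/4}.\tag{3.1}$$

*Step 3: the last pivots.* A minor of $Q$ of order $j\le b$ is distributed in modulus as $\chi_1\cdots\chi_j/(v_{11}\cdots v_{jj})$. We have $\Pr(\chi_a\le t)\le t$, and $\Pr(v_{kk}>n)\le e^{-n}$ for large $n$.

Take $t=n^{-3b}$. There are at most $bn^{2b}$ such minors. With probability tending to one, all of them have modulus at least $n^{-4b^2}$.

Complementary minors of an orthogonal matrix have equal modulus, and all minors have modulus at most $1$. Each pivot is a quotient of consecutive leading minors. Hence $|u_{ii}|\le n^{4b^2}$ for $i\in J_m$ and all $P,P'$. By (3.1),
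$$\mathbf 1^TW\mathbf 1\ge\sum_{i\in J_m}\frac{z_i}{|u_{ii}|}\ge n^{-4b^2}b^{m/4}=\exp\Big((1+o(1))\frac{n(\ln\ln n)^2}{192\ln n}\Big).\qquad\square$$

## 4 Band Matrices

### 4.1 An Ordering with Bounded Loss

Unrestricted diagonal pivoting can destroy a band structure. We therefore apply it only inside the blocks of cyclic reduction, which is nested dissection [6] on a path.

**Algorithm 4.1** Cyclic reduction with diagonal pivoting

**Input:** a positive definite matrix $A$ with unit diagonal and half-bandwidth $w$, $1\le w\le n$;
**Output:** an ordering and the factors $L$, $D$;

```
cut the unknowns into consecutive blocks 1,...,m of size w;
                                      {the last may be smaller}
for ℓ = 0 to ⌊log2 m⌋ do
  for all odd multiples p ≤ m of 2^ℓ do      {block p has level ℓ}
    eliminate block p, using diagonal pivoting inside the block;
  end for
end for
```

**Theorem 6.** *Let $A$ be as in Algorithm 4.1, with $\kappa(A)\le\kappa$ and $\kappa\ge2$. The algorithm takes $O(nw^2)$ operations, and $L$ has $O(nw)$ nonzero entries. With an absolute constant $C$,*
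$$\ln\omega\le C\big(\sqrt{w\ln\kappa}+\ln\kappa\big)\ln(w\kappa).$$

*Conversely, let $n\ge w\ge w_0$ and $2\le\kappa\le\exp(w/\ln^3w)$. Then some such matrix has $\ln\omega\ge c\sqrt{w\ln\kappa}$ in every ordering. The constants $c>0$ and $w_0$ are absolute.*

*Proof.* The matrix is block tridiagonal. When a block $p$ of level $\ell$ is eliminated, it is coupled only to the blocks $q=p\pm2^\ell$, and these have higher level. This gives the counts of operations and nonzero entries.

Put $G=LD^{1/2}$. By Lemma 1a), $\omega\le\|\langle G\rangle^{-1}\|^2$. Write
$$\langle G\rangle=\Delta-\sum_\ell N_\ell .$$
Here $\Delta$ consists of the blocks $\langle G_{pp}\rangle$, and $N_\ell$ consists of the blocks $|G_{qp}|$ with $q\ne p$ and $p$ of level $\ell$.

The spectrum of $A$ lies in $[1/\kappa,\kappa]$, and the pivots lie in $[1/\kappa,1]$. Theorem 1, applied to each diagonal block, gives
$$\|\Delta^{-1}\|\le h:=\sqrt{w\kappa}\,\exp\sqrt{w\ln\kappa}.$$

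Let $\ell\ge1$, and let $E$ be the union of the $2^\ell-1$ blocks between $p$ and $q$. The current coupling is $S_{qp}=-A_{qE}A_{EE}^{-1}A_{Ep}$. With $\lambda=\|A\|$ we have
$$A_{EE}^{-1}=\lambda^{-1}\sum_{j\ge0}(I-A_{EE}/\lambda)^j .$$
Only terms with $j\ge2^\ell-2$ connect the first and last blocks of $E$. Hence
$$\|S_{qp}\|\le\lambda\kappa(1-1/\kappa)^{2^\ell-2}\le3\kappa^2e^{-2^\ell/\kappa}.$$
The final bound also holds for $\ell=0$, where $S_{qp}=A_{qp}$.

We have $G_{qp}=S_{qp}G_{pp}^{-T}$ and $\|G_{pp}^{-1}\|\le\sqrt\kappa$. Taking absolute values of a block increases its norm by a factor of at most $\sqrt w$. Also, $N_\ell$ is the sum of two matrices with at most one nonzero block in each block row and block column. So $M_\ell=N_\ell\Delta^{-1}$ satisfies
$$\|M_\ell\|\le\Lambda e^{-2^\ell/\kappa},\qquad\Lambda=6w\kappa^3\exp\sqrt{w\ln\kappa}.$$

Since $M_\ell M_{\ell'}=0$ unless $\ell>\ell'$,
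$$\langle G\rangle^{-1}=\Delta^{-1}\cdots(I+M_2)(I+M_1)(I+M_0).$$
At most $1+\log_2(\kappa\ln\Lambda)$ levels satisfy $2^\ell\le\kappa\ln\Lambda$. Each of them contributes a factor of at most $2\Lambda$. Over the remaining levels,
$$\sum\|M_\ell\|\le\sum_{j\ge0}\Lambda^{1-2^j}\le2.$$
As $h\le\Lambda$, we obtain
$$\|\langle G\rangle^{-1}\|\le e^2(2\Lambda)^{2+\log_2(\kappa\ln\Lambda)}.$$
Finally, $\ln\Lambda=O(\sqrt{w\ln\kappa}+\ln\kappa)$ and $\ln(\kappa\ln\Lambda)=O(\ln(w\kappa))$. This proves the upper bound.

For the converse, take a matrix of order $w$ from Theorem 2, with $T$ a small multiple of $\ln\kappa$. Form its direct sum with an identity matrix. This does not change the condition number. Every ordering of the sum induces an ordering of the first summand, and we take $R$ supported on that summand. □

### 4.2 Example and Comparison

**Example 1.** Let $A$ be the symmetric pentadiagonal Toeplitz matrix with diagonals $(4,20,33,20,4)$. Its symbol is $(5+4\cos t)^2$, so $\kappa(A)\le81$.

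Started at a vertex of minimal degree, the Cuthill–McKee algorithm returns the natural ordering or its reverse. Reversal does not change $A$. For the reverse Cuthill–McKee ordering it therefore suffices to examine the natural one.

The matrix $A$ is the Gram matrix of the successive shifts of $(1,4,4)$. The pivot $d_i$ is the squared distance of the $i$-th shift from the span of the earlier ones. So the $d_i$ do not increase. Each shift has an entry $4$ in a new coordinate, so their limit $d$ is at least $16$. For $i\ge3$,
$$l_{i,i-2}=\frac4{d_{i-2}},\qquad l_{i,i-1}=\frac{20-4l_{i-1,i-2}}{d_{i-1}},\qquad33=d_i+l_{i,i-1}^2d_{i-1}+\frac{16}{d_{i-2}}.$$
The second recurrence is a contraction, so $l_{i,i-1}\to20/(d+4)$. The third then gives
$$33=d+\frac{400d}{(d+4)^2}+\frac{16}d .$$
The right side is strictly increasing for $d\ge16$ and equals $33$ at $d=16$. Hence $l_{i,i-1}\to1$ and $l_{i,i-2}\to1/4$.

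It follows that $z_i^{1/i}\to(1+\sqrt2)/2$. The square of this number is $1.457\ldots$. Lemma 1b), applied to $A/33$, gives $\omega\ge1.45^n$ for large $n$.

For the same matrices, Algorithm 4.1 takes $O(n)$ operations, and its loss is bounded by an absolute constant. Thus, at the same order of cost, the choice of ordering decides whether the modified Krawczyk method tolerates only an exponentially small fraction of the Jacobian radius tolerated by the original method, or a fixed fraction.

## Literature

[1] Alefeld, G., Mayer, G., The Cholesky method for interval data, Linear Algebra Appl. 194, 161–182, 1993.

[2] Davidson, K. R., Szarek, S. J., Local operator theory, random matrices and Banach spaces, Handbook of the Geometry of Banach Spaces I, North-Holland, 317–366, 2001.

[3] Demko, S., Moss, W. F., Smith, P. W., Decay rates for inverses of band matrices, Math. Comp. 43, 491–499, 1984.

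[4] Faddeev, D. K., Kublanovskaya, V. N., Faddeeva, V. N., Solution of linear algebraic systems with rectangular matrices, Proc. Steklov Inst. Math. 96, 93–111, 1968.

[5] Gambill, T. N., Skeel, R. D., Logarithmic reduction of the wrapping effect with application to ordinary differential equations, SIAM J. Numer. Anal. 25, 153–162, 1988.

[6] George, A., Nested dissection of a regular finite element mesh, SIAM J. Numer. Anal. 10, 345–363, 1973.

[7] Heller, D., Some aspects of the cyclic reduction algorithm for block tridiagonal linear systems, SIAM J. Numer. Anal. 13, 484–496, 1976.

[8] Higham, N. J., A survey of condition number estimation for triangular matrices, SIAM Review 29, 575–596, 1987.

[9] Ibraev, S., A new parallel method for verified global optimization, Dissertation, Universität Wuppertal, 2001.

[10] Johansson, F., Faster arbitrary-precision dot product and matrix multiplication, arXiv:1901.04289, 2019.

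[11] Kahan, W., Numerical linear algebra, Canad. Math. Bull. 9, 757–801, 1966.

[12] Muirhead, R. J., Aspects of Multivariate Statistical Theory, Wiley, 1982.

[13] Neumaier, A., Interval Methods for Systems of Equations, Cambridge University Press, 1990.

[14] Newman, C. M., The distribution of Lyapunov exponents: exact results for random matrices, Comm. Math. Phys. 103, 121–126, 1986.

[15] Rump, S. M., Verification methods: rigorous results using floating-point arithmetic, Acta Numerica 19, 287–449, 2010.

[16] Schwandt, H., Cyclic reduction for tridiagonal systems of equations with interval coefficients on vector computers, SIAM J. Numer. Anal. 26, 661–680, 1989.

[17] Urschel, J., On the growth factor of random matrices, arXiv:2610.06785, 2026.

[18] Viswanath, D., Trefethen, L. N., Condition numbers of random triangular matrices, SIAM J. Matrix Anal. Appl. 19, 564–581, 1998.
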